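# Existence Tests for Disturbance Rejection Control Barrier Functions under Power-Law Disturbance Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disturbance rejection control barrier functions can guarantee safety without a known disturbance bound. They are time-invariant and given in closed form. This paper asks what these two features cost when the disturbance gains depend on the whole state. We consider integrator chains with unconstrained input and power-law gains, and barrier functions that certify strict safety and ultimate boundedness from every interior state. At every relative degree $m\ge2$, a time-periodic barrier function exists if and only if certain exponents are less than one. Otherwise no controller is safe for all bounded disturbances. A time-invariant barrier function exists if and only if, in addition, finitely many matrices of exponents have spectral radius less than one. Both tests admit non-triangular gains of superlinear growth. For a common gain $\prod_{j=2}^m(1+z_j^2)^{a_j/2}$ and a bounded safe interval, periodic, time-invariant, and closed-form time-invariant barrier functions exist exactly when $\max_j a_j<1$, $\sum_j a_j<1$, and $\sum_j(j-1)a_j<1$, respectively.

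## I. Introduction

A control barrier function (CBF) turns a safety requirement into an inequality that is affine in the input [1], [2]. Robust versions usually need a bound on the disturbance. For matched disturbances, [3] replaced the bound by a term that diverges at the boundary of the safe set. The disturbance rejection CBFs (DRCBFs) of Wang, Xiao and Zhang [4] use such terms in an explicit recursion, which treats unmatched, non-differentiable disturbances at any relative degree.

That recursion requires the input to appear only at its last step. This can fail when a disturbance gain depends on states closer to the input. Other designs have related restrictions. Triangular gains are assumed in almost disturbance decoupling [5] and in robust backstepping [6]. Input-to-state safe backstepping [7] treats strict-feedback and dual-relative-degree systems, and in general certifies an enlarged safe set. The model-free CBFs of [8] place the uncertainty in the last integrator. For linear uncertain systems, Wei [9] characterized the patterns of arbitrarily large uncertainty that allow quadratic stabilization.

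Time invariance is a separate issue. It creates topological obstructions to stabilization [10] and to safety [11], [12]. Periodic feedback can remove obstructions to stabilization [13], and it has been combined with backstepping for generalized triangular systems [14]. These results do not determine when a non-triangular system has a time-invariant barrier function for disturbances of unknown size.

We therefore ask which disturbance gains admit such a barrier function, and whether the answer changes when the function must be time-invariant or have a closed form. For integrator chains with unconstrained input and power-law gains, the contributions are as follows.

1. We give a necessary and sufficient test for a periodic barrier function (Theorem 1). When it fails, no controller is safe for all bounded disturbances.

2. We show that time invariance costs exactly one more condition, a bound on spectral radii (Theorem 2). This is the main result. It shows that the absence of equilibria is the only obstruction that time invariance adds.

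3. For a bounded safe interval, we prove a further obstruction to closed-form time-invariant barrier functions (Theorem 3). It is exact when the gains are equal. Thus some systems have smooth time-invariant barrier functions, but none that a finite recursion in powers, exponentials and logarithms can produce.

***Notations:*** We write $\mathbb N_{i:j}=\{i,\dots,j\}$, $\mathbb T=\mathbb R/\mathbb Z$, $\langle s\rangle=\sqrt{1+s^2}$ and $\partial_i=\partial/\partial z_i$. The spectral radius of $A$ is $\rho(A)$. A continuous real function is *proper* if its sublevel sets are compact. Smooth means $C^\infty$, and vector inequalities are componentwise.

## II. Preliminaries and Problem Formulation

### A. Disturbance Rejection Control Barrier Functions

Consider the system
$$\dot x=f(x)+g(x)u+h(x)d,\qquad \|d(t)\|\le\mathcal D,\tag{1}$$
with safe set $\{b\ge0\}$. Suppose that $b$ has uniform relative degree $m\ge2$ when $d=0$. The recursion of [4] starts from $\tilde b_0=b$ and sets
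$$\tilde b_i=L_f\tilde b_{i-1}-\frac1{4k_i}\|L_h\tilde b_{i-1}\|^2-k_i\mathcal D^2,\qquad i\in\mathbb N_{1:m-1},\tag{2}$$
with $k_i>0$. When $\mathcal D$ is unknown, $\mathcal D^2$ is replaced by a function that diverges at the boundary of the certified set.

### B. Problem Formulation

Put $z_i=L_f^{i-1}b$ and $v=L_f^mb+L_gL_f^{m-1}b\,u$. If $\|L_hL_f^{i-1}b\|\le\gamma_i(z)$, then each solution of (1) gives a solution of
$$\dot z_i=z_{i+1}+\gamma_i(z)d_i,\quad i\in\mathbb N_{1:m},\qquad z_{m+1}=v\in\mathbb R,\qquad |d_i|\le\mathcal D.\tag{3}$$
We study (3) with *power-law gains*: each $\gamma_i$ is a nonempty finite sum of monomials
$$c\,\langle z_1\rangle^{a_1}\cdots\langle z_m\rangle^{a_m},\qquad c>0,\quad a_j\in[0,\infty).$$
The state must remain in $\Omega=(0,\bar b)\times\mathbb R^{m-1}$, where $0<\bar b\le\infty$.

**Definition 1 (gDRCBF).** Let $X=\mathbb T\times\Omega$ (the *periodic case*) or $X=\Omega$ (the *time-invariant case*). A proper $C^1$ function $V$ on $X$ is a *global DRCBF* (gDRCBF) if there is a proper function $\Gamma$ on $X$ such that
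$$\inf_{v\in\mathbb R}\Big\{\partial_tV+\sum_{i=1}^m\big(\partial_iV\,z_{i+1}+\Gamma\,|\partial_iV|\,\gamma_i\big)\Big\}<0\tag{4}$$
outside a compact subset of $X$.

As in [4], a divergent function takes the place of the unknown bound. Condition (4) only needs to be checked where $\partial_mV=0$.

**Lemma 1.** *Given a gDRCBF, there is a smooth feedback on $X$ that makes the expression in braces in (4) negative outside a compact set. Under this feedback and any bounded measurable disturbance, every solution starting in $\Omega$ exists for all $t\ge0$ and stays in a compact subset of $\Omega$. It eventually remains in a compact set that depends only on $\mathcal D$.*

*Proof.* At each point the admissible values of $v$ form a convex set, and each remains admissible nearby. A partition of unity gives the feedback. Choose $c$ so that $V\ge c$ implies both the strict inequality and $\Gamma\ge\mathcal D$. On each compact set $\{c\le V\le c'\}$, we have $\dot V\le-\varepsilon$ almost everywhere, for some $\varepsilon>0$. Hence $V$ never exceeds the larger of $c$ and its initial value, and $V\le c$ after a finite time. ∎

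**Problem 1.** Determine from the exponents whether (3) has a periodic gDRCBF, a time-invariant gDRCBF, or a time-invariant gDRCBF in closed form.

**Remark 1.** Definition 1 differs from the definitions in [4]: it covers all of $\Omega$ and includes boundedness. Our nonexistence results for barrier functions refer to this definition and to (3). The existence results give safety for (1) as long as its solution exists, through a constraint that is affine in $u$.

## III. Periodic and Time-Invariant gDRCBFs

### A. Motivating Example

Let $m=3$, $\gamma_1=\langle z_3\rangle^\alpha$ with $0<\alpha<1$, and $\gamma_2=\gamma_3=1$. The function $\tilde b_1$ in (2) depends on $z_3$. The input therefore appears one step too early, and the recursion does not apply.

Backstepping also meets a difficulty. For a candidate $V(z_1,z_2)$, the virtual input $s=z_3$ must satisfy
$$\partial_1V\,z_2+\partial_2V\,s+\Gamma|\partial_1V|\langle s\rangle^\alpha+\Gamma|\partial_2V|<0.$$
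Where $\partial_2V$ is small and negative, this can hold at $s=0$ and for very large $s$, yet fail in between. A continuous virtual input may have to pass through the failing values.

We will confine these values to thin layers that trajectories cross whatever the disturbance does, and make $V$ fall steeply across each layer. The device is related to time sharing between inputs [13], [14] and to the corrugations of convex integration [15].

### B. Construction of gDRCBFs

Choose one monomial from each of $\gamma_1,\dots,\gamma_{m-1}$. Let $A$ be the square matrix whose $i$th row is the vector $(a_2,\dots,a_m)$ of the $i$th choice. We call these finitely many matrices the *exponent matrices*, and consider two conditions.

**(C1)** For each $i<m$, every monomial of $\gamma_i$ has $a_j<1$ for all $j>i$.

**(C2)** Every exponent matrix satisfies $\rho(A)<1$.

Condition (C2) has the form of a network small-gain condition [16], applied to exponents. Throughout this subsection we assume (C1). In the time-invariant case we also assume (C2).

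For $k<m$, let $X_k$ be the projection of $X$ that discards $z_{k+1},\dots,z_m$. A point $\xi\in X_k$ has state part $y=(z_1,\dots,z_k)$. Write $\gamma_i(y,s)=\gamma_i(y,s,0,\dots,0)$. For $i\le k$ and $\Lambda>0$, (C1) gives
$$\lim_{|s|\to\infty}\frac{\gamma_i(y,s)}{|s|}=0,\qquad \gamma_i(y,s)\le\max\Big\{1,\frac{|s|}\Lambda\Big\}\gamma_i(y,\Lambda),\tag{5}$$
where the limit is locally uniform in $y$. Define
$$H_k(\xi,r,p,s)=p_0+\sum_{i<k}p_iz_{i+1}+p_ks+r\sum_{i\le k}|p_i|\gamma_i(y,s).$$
Here $p_0$ is the time component of the covector $p$, and is absent in the time-invariant case. Gradients include this component. For $r>0$, $H_k$ is subadditive and positively homogeneous in $p$, and nondecreasing in $r$.

Next define
$$Z=\{(z,r)\in\mathbb R^m\times[0,\infty):\ |z_{i+1}|\le4r\gamma_i(z)\ \text{ for all } i<m\}.$$
At these points, a disturbance of size $4r$ can stop the first $m-1$ states. In the time-invariant case, call $(y,r)\in\mathbb R^k\times(0,\infty)$, $k\le m$, *fast* if no $z$ beginning with $y$ has $(z,r)\in Z$. In the periodic case, call every pair fast.

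**Lemma 2.** *The fast pairs form an open set, and a fast pair remains fast when $r$ is decreased. For $k<m$, the pair $((y,s),r)$ is fast whenever $(y,r)$ is fast. It is also fast for all large $|s|$, locally uniformly in arbitrary $(y,r)$.*

*Proof.* Only openness and the last claim need proof, and only in the time-invariant case. Let $(z,r)\in Z$ with $|z_1|,r\le R$. Choose in each $\gamma_i$ a monomial that is largest at $z$, and let $A$ be the resulting exponent matrix. With $\ell_i=\log\langle z_{i+1}\rangle$, we obtain $\ell\le A\ell+C\mathbf 1$, where $C$ depends only on $R$ and the gains.

By (C2), $(I-A)^{-1}=\sum_{n\ge0}A^n$ is nonnegative, so $\ell\le C(I-A)^{-1}\mathbf 1$. Thus the part of $Z$ with $|z_1|,r\le R$ is compact. This proves the last claim. It also shows that the projection of $Z$ to the variables $(y,r)$ is closed. ∎

Near a fast pair there is a linear function that increases for every virtual input of a given sign. It will serve as a local clock.

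**Lemma 3.** *Let $\xi\in X_k$, let $(y,r)$ be fast, and let $\sigma=\pm1$. There is a covector $q$ such that $H_k(\xi',r',-q,s)\le-\frac12$ for all $(\xi',r')$ near $(\xi,r)$ and all $s$ with $\sigma s\ge0$.*

*Proof.* In the periodic case, take $q_0=1$ and all other components zero.

In the time-invariant case, let $\Lambda_0$ be the largest $s\ge0$ with $s\le4r\gamma_k(y,s)$. It exists by (5). The point $(y,\Lambda_0,0,\dots,0)$ satisfies the inequalities defining $Z$ for all $i\ge k$. Since $(y,r)$ is fast, it violates one with $i<k$. For $\Lambda$ slightly larger than $\Lambda_0$, there is therefore $\lambda$ with
$$4r\gamma_k(y,\Lambda)<\Lambda,\qquad 4r\gamma_i(y,\Lambda)<\lambda<|z_{i+1}|.$$
These inequalities and the sign of $z_{i+1}$ persist near $(y,r)$. Take $q_i=\operatorname{sgn}(z_{i+1})/\lambda$, $q_k=\sigma/\Lambda$, and all other components zero. By (5),
$$H_k(\xi',r',-q,s)\le-1-\frac{|s|}\Lambda+\frac12\max\Big\{1,\frac{|s|}\Lambda\Big\}\le-\frac12.\qquad∎$$

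The next lemma supplies the thin layers.

**Lemma 4.** *Let $K$ be a compact subset of an open set $U\subset\mathbb R^l$, let $q\in\mathbb R^l$, and let $\eta>0$. There are smooth functions $\phi,\beta,\psi$, compactly supported in $U$, such that*

- *$0\le\phi,\beta\le1$, and $\phi=1$ on $K$;*
- *$\beta=1$ wherever $0<\phi<1$;*
- *$|\psi|\le\eta$ and $\|\nabla\psi-\beta q\|\le\eta$.*

*Proof.* Take a smooth $\chi:U\to[0,1]$ with compact support and $\chi=1$ on $K$. For $0<\varepsilon<\frac18$, choose smooth $\Theta,B:\mathbb R\to[0,1]$ as follows. The function $\Theta$ is $0$ on $(-\infty,-\varepsilon]$ and $1$ on $[\varepsilon,\infty)$. The function $B$ is $1$ on $[-\varepsilon,\varepsilon]$ and $0$ outside $[-2\varepsilon,2\varepsilon]$.

Put $w(a,\vartheta)=a-\frac12+\frac14\sin\vartheta$, and let $\bar B(a)$ be the mean of $B(w(a,\cdot))$ over a period. In one period, $\sin\vartheta$ lies in any given interval of length $16\varepsilon$ on a set of measure $O(\sqrt\varepsilon)$, uniformly in the interval. We can thus fix $\varepsilon$ so that $\bar B(a)\|q\|\le\eta/2$ for all $a$. The function
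$$\Psi(a,\vartheta)=\int_0^\vartheta\big(B(w(a,\tau))-\bar B(a)\big)\,d\tau$$
is smooth and periodic in $\vartheta$. For $\nu>0$ and $\vartheta=\nu\,q\cdot\xi$, set
$$\phi=\Theta(w(\chi,\vartheta)),\qquad\beta=B(w(\chi,\vartheta)),\qquad\psi=\nu^{-1}\Psi(\chi,\vartheta).$$
All three vanish where $\chi=0$, and the first two properties hold. Finally,
$$\nabla\psi-\beta q=-\bar B(\chi)q+\nu^{-1}\partial_a\Psi\,\nabla\chi,$$
so the third holds for large $\nu$. ∎

**Lemma 5.** *For each $k\in\mathbb N_{1:m-1}$ there are smooth functions $V_k,\kappa_k$ on $X_k$ and a constant $c_k>0$ such that $V_k$ is proper and, wherever $V_k>c_k$,*
$$H_k(\xi,V_k,\nabla V_k,\kappa_k)<0\quad\text{and}\quad((y,\kappa_k),V_k)\text{ is fast}.\tag{6}$$

*Proof.* We use induction on $k$.

*Step 1: two admissible virtual inputs.* For $k=1$, let $V=z_1+1/z_1+1/(\bar b-z_1)$, with $1/\infty=0$, and let $c=\min V$. For $k>1$, let
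$$V=V_{k-1}+(z_k-\kappa_{k-1})^2,\qquad c=c_{k-1}.$$
In both cases $V$ is proper. Put $Y=\{V>c\}$, $Y_0=\{\xi\in Y:\partial_kV=0\}$, $\sigma=-\operatorname{sgn}\partial_kV$, and $H(\xi,p,s)=H_k(\xi,V(\xi),p,s)$.

The set
$$G=\{\xi\in Y:\ H(\xi,\nabla V,0)<0\text{ and }(y,V)\text{ is fast}\}$$
is open and contains $Y_0$. Indeed, $Y_0$ is empty for $k=1$ by strict convexity in $z_1$. For $k>1$, on $Y_0$ we have $z_k=\kappa_{k-1}$, $V=V_{k-1}$ and $\nabla V=(\nabla V_{k-1},0)$, so the induction hypothesis applies.

By (5) and Lemma 2, the properties
$$H(\xi,\nabla V,\sigma S)<0\quad\text{and}\quad((y,\sigma S),V)\text{ is fast}\tag{7}$$
hold for all large $S$, locally uniformly on $Y\setminus Y_0$. A partition of unity gives a smooth function $S>0$ on $Y\setminus Y_0$ satisfying (7).

*Step 2: joining them.* Choose a smooth $\phi_0:Y\to[0,1]$ that is $0$ near $Y_0$ and $1$ near $Y\setminus G$. Let $T\subset G\setminus Y_0$ be the closure in $Y$ of $\{0<\phi_0<1\}$.

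Cover $T$ by compact sets $K_j\subset U_j$, $j\ge1$. Here the $U_j$ are open coordinate balls with compact closures in $G\setminus Y_0$, and they form a locally finite family in $Y$. The sign $\sigma$ is constant on each ball. By Lemma 3, the balls can be taken so small that there are covectors $q_j$ with
$$H(\xi,-q_j,s)\le-\tfrac12\qquad(\xi\in U_j,\ \sigma s\ge0).\tag{8}$$
By compactness, there are $C_j\ge1$ and $\mu_j\in(0,1]$ such that, on $U_j$,
$$\begin{aligned}&H(\xi,\nabla V,s)\le C_j,\quad H(\xi,p,s)\le C_j\|p\|&&\text{for all }p\text{ and }|s|\le S(\xi),\\&H(\xi,\nabla V,s)\le-\mu_j&&\text{for }s\in\{0,\sigma S(\xi)\}.\end{aligned}$$
Put $M_j=2(C_j+1)$. Apply Lemma 4 to $K_j,U_j,q_j$ with $\eta=2^{-j-1}\mu_j/(C_jM_j)$, obtaining $\phi_j,\beta_j,\psi_j$. Define
$$\Phi=1-\prod_{j\ge0}(1-\phi_j),\qquad\kappa=\sigma S\Phi,\qquad W=V-1-\sum_{j\ge1}M_j\psi_j.$$
By local finiteness, $\Phi$ and $W$ are smooth on $Y$, and $\Phi$ vanishes near $Y_0$. Hence $\kappa$ extends smoothly by zero across $Y_0$. Also, $V-2\le W\le V$.

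*Step 3: verification.* Fix $\xi\in Y$ and let $J=\{j\ge1:\xi\in U_j\}$. Since
$$\nabla W=\nabla V+\sum_{j\in J}M_j\beta_j(-q_j)+\sum_{j\in J}M_j(\beta_jq_j-\nabla\psi_j),$$
subadditivity and (8) give
$$H(\xi,\nabla W,\kappa)\le\Big[H(\xi,\nabla V,\kappa)-\frac12\sum_{j\in J}M_j\beta_j\Big]+\sum_{j\in J}2^{-j-1}\mu_j.\tag{9}$$
If $J$ is empty, then $\Phi=\phi_0\in\{0,1\}$. The right side of (9) is then negative, by the definition of $G$ or by (7).

Otherwise let $\mu=\max_{j\in J}\mu_j$. The last sum in (9) is at most $\mu/2$. If $\Phi\in\{0,1\}$, the bracket is at most $-\mu$. If $0<\Phi<1$, then no $\phi_j$ equals $1$, so $\xi\notin T$ and $\phi_0=0$. Some $j\in J$ must then have $0<\phi_j<1$, and hence $\beta_j=1$. The bracket is at most $C_j-M_j/2=-1\le-\mu$. Thus $H(\xi,\nabla W,\kappa)<0$ throughout $Y$.

The pair $((y,\kappa),V)$ is fast. This follows from (7) if $\Phi=1$. If $\Phi<1$, then $\xi\in G$ and Lemma 2 applies.

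Finally, let $\chi$ be a smooth function of $V$ with values in $[0,1]$, equal to $0$ for $V\le c+1$ and to $1$ for $V\ge c+2$. Set $V_k=V+\chi(W-V)$, $\kappa_k=\chi\kappa$ and $c_k=c+2$. Then $V_k$ is proper. Near any point with $V_k>c_k$, we have $V_k=W\le V$ and $\kappa_k=\kappa$. Both properties in (6) survive lowering $r$ from $V$ to $V_k$. ∎

### C. Existence Tests

**Theorem 1.** *System (3) with power-law gains has a periodic gDRCBF if and only if (C1) holds. It can then be chosen smooth. If (C1) fails, then for every initial state there is a constant disturbance under which no input yields a solution on $[0,1]$ with $z_1\ge0$.*

*Proof.* Assume (C1), apply Lemma 5 in the periodic case, and put
$$V=\Gamma=V_{m-1}+(z_m-\kappa_{m-1})^2.\tag{10}$$
This function is smooth and proper. Where $\partial_mV=0$, the expression in (4) equals $H_{m-1}(\xi,V_{m-1},\nabla V_{m-1},\kappa_{m-1})$, which is negative for $V>c_{m-1}$.

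If (C1) fails, then $\gamma_i\ge c\langle z_j\rangle$ for some $i<j$ and $c>0$. Take $d_i=-\mathcal D$ with $c\mathcal D\ge1$, and set the other disturbances to zero. Any solution on $[0,1]$ satisfies
$$z_1(1)=\sum_{l<j}\frac{z_l(0)}{(l-1)!}+\int_0^1\Big(\frac{(1-t)^{j-2}}{(j-2)!}z_j-\mathcal D\frac{(1-t)^{i-1}}{(i-1)!}\gamma_i\Big)dt.$$
Since $i-1\le j-2$, the second kernel is at least the first. Also $z_j-\mathcal D\gamma_i\le1-c\mathcal D$. The integral is therefore at most $(1-c\mathcal D)/(j-1)!$, and $z_1(1)<0$ for large $\mathcal D$. By Lemma 1, no gDRCBF exists. ∎

For the time-invariant case we use Krasnosel'skii's theorem, as given in [17]: if $V\in C^1(\mathbb R^m)$ is proper and $\nabla V\ne0$ outside a compact set, then $\nabla V$ has Brouwer degree one on all large balls.

**Lemma 6.** *Let $V$ be a time-invariant gDRCBF, and let $d_1,\dots,d_{m-1}$ be bounded continuous functions on $\Omega$. Then some $z\in\Omega$ satisfies $\partial_mV(z)=0$ and $z_{i+1}+\gamma_i(z)d_i(z)=0$ for all $i<m$.*

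*Proof.* Let $F=(z_2+\gamma_1d_1,\dots,z_m+\gamma_{m-1}d_{m-1},-\partial_mV)$, and put $F_\tau=\tau F-(1-\tau)\nabla V$ for $\tau\in[0,1]$. The last component of $F_\tau$ is $-\partial_mV$. Where it vanishes, (4) gives $\nabla V\cdot F<0$ outside a compact set, and hence $\nabla V\cdot F_\tau<0$. So no $F_\tau$ vanishes outside this compact set.

An increasing reparametrization of $z_1$ identifies $\Omega$ with $\mathbb R^m$. It multiplies $\partial_1V$ by a positive factor, which does not change the degree. Thus $F$ has degree $(-1)^m$ and has a zero. ∎

**Theorem 2.** *System (3) with power-law gains has a time-invariant gDRCBF if and only if (C1) and (C2) hold. It can then be chosen smooth.*

*Proof.* For sufficiency, apply Lemma 5 in the time-invariant case and use (10).

Conversely, a time-invariant gDRCBF is also periodic, so (C1) holds. Fix an exponent matrix $A$, and take $\mathcal D$ so large that $c\mathcal D>1$ for every monomial coefficient $c$. Lemma 6 with $d_i=-\mathcal D$ gives a point with
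$$z_{i+1}=\mathcal D\gamma_i(z),\qquad i<m.\tag{11}$$
The nonnegative numbers $\ell_i=\log\langle z_{i+1}\rangle$ then satisfy $\ell_i>(A\ell)_i$ for every $i$. By the Perron–Frobenius theorem, there is a nonzero $\lambda\ge0$ with $\lambda^\top A=\rho(A)\lambda^\top$. Hence $\lambda^\top\ell>\rho(A)\lambda^\top\ell$, which forces $\rho(A)<1$. ∎

**Remark 2 (Knowledge of the disturbance).** Each obstruction uses a single large constant disturbance, so knowing its value does not remove the obstruction. If (C2) fails, (11) has no solution for large $\mathcal D$. Under $d_i=-\mathcal D$, no input can then make the state converge, because the limit would satisfy (11). If (C1) holds, periodic feedback nevertheless keeps the state safe and bounded.

## IV. Closed-Form gDRCBFs

Lemma 5 may use infinitely many corrugations, whereas (2) has finitely many steps. We now show that a finite formula is not always possible.

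**Definition 2 (Closed form).** A time-invariant gDRCBF has *closed form* if it is definable in some o-minimal expansion of the real field.

This class contains the semialgebraic functions. By Wilkie's theorem [18], it also contains all functions built in finitely many steps from arithmetic operations, real powers, exponentials, logarithms, case distinctions by inequalities, and partial derivatives.

We need two facts from [19]. First, a definable family of nonempty sets has a definable selection. Second, a definable function on $(0,\infty)$ is $C^1$ and monotone on some interval $(\lambda_0,\infty)$.

Let $\delta_i$ be the largest value of $\sum_j(j-1)a_j$ among the monomials of $\gamma_i$.

**Theorem 3.** *Consider (3) with power-law gains and $\bar b<\infty$.*

*(a) If $\delta_1\ge1$, there is no closed-form gDRCBF.*

*(b) If $\delta_i<i$ for all $i<m$, there is a smooth semialgebraic time-invariant gDRCBF.*

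Part (a) is in the spirit of the nonexistence result for polynomial Lyapunov functions in [20]. Part (b) adapts standard homogeneous domination (see [21]), and shows that (a) is sharp.

*Proof.* (a) Suppose that $V$ has closed form. For $\lambda>0$ and $j\in\mathbb N_{2:m}$, let $\zeta_j(\lambda)=(j-2)!\,\lambda^{j-1}$. Then $\lambda^2\zeta_j'=\zeta_{j+1}$ for $j<m$.

For fixed $\lambda$, the functions $d_i=-\zeta_{i+1}(\lambda)/\gamma_i$ are bounded. Lemma 6 therefore gives $z_1\in(0,\bar b)$ with $\partial_mV(z_1,\zeta(\lambda))=0$. Select $z_1=\varphi(\lambda)$ definably, and put $W(\lambda)=V(\varphi(\lambda),\zeta(\lambda))$.

Both $\varphi$ and $W$ are eventually $C^1$ and monotone. Since $V$ is proper, $W\to\infty$, so eventually $W'\ge0$. Since $\varphi$ is bounded, $|\varphi'|$ is integrable near infinity. Hence $|\varphi'(\lambda)|\le1/\lambda$ for arbitrarily large $\lambda$.

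Along the curve, $z_2=\lambda$, $\Gamma\to\infty$, and $\gamma_1\ge c\lambda$ for $\lambda\ge1$, where $c>0$. For large $\lambda$ with $|\varphi'|\le1/\lambda$, we thus have $|\lambda^2\varphi'-z_2|\le2\lambda\le\Gamma\gamma_1$. Using $\partial_mV=0$ and (4), we obtain
$$\lambda^2W'=\partial_1V\,(\lambda^2\varphi'-z_2)+\sum_{i<m}\partial_iV\,z_{i+1}\le\Gamma|\partial_1V|\gamma_1+\sum_{i<m}\partial_iV\,z_{i+1}<0.$$
This contradicts $W'\ge0$.

(b) Choose an integer $\theta$ with $\theta(i-\delta_i)\ge3$ for all $i<m$, and put $\omega_k=(k-1)\theta-1$. Define
$$e_1=2z_1/\bar b-1,\qquad N_1=(1-e_1^2)^{-1},\qquad\kappa_1=-e_1N_1^{\theta-1}.$$
For $k\in\mathbb N_{2:m}$, with constants $Q_k>0$ chosen below, define
$$e_k=z_k-\kappa_{k-1},\qquad N_k=\big(N_{k-1}^{2\omega_k}+e_k^2\big)^{1/(2\omega_k)},\qquad\kappa_k=-Q_kN_k^\theta e_k.$$
Then $1\le N_{k-1}\le N_k$, $|e_k|\le N_k^{\omega_k}$, and
$$\omega_kN_k^{2\omega_k-1}\partial_iN_k=\omega_kN_{k-1}^{2\omega_k-1}\partial_iN_{k-1}+e_k\partial_ie_k.\tag{12}$$
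Below, $c$ and $C$ denote positive constants that may change between lines. Induction using (12) gives, for $i\le k$,
$$|\partial_iN_k|\le CN_k^{1-\omega_i},\qquad|\kappa_k|\le CN_k^{\omega_{k+1}},\qquad|\partial_i\kappa_k|\le CN_k^{\omega_{k+1}-\omega_i}.\tag{13}$$
In particular, $|z_k|\le CN_k^{\omega_k}$ for $k\ge2$.

Let $\Delta_k=\sum_{i<k}\partial_iN_k\,z_{i+1}+\partial_kN_k\,\kappa_k$. We claim that the $Q_k$ can be chosen so that
$$\Delta_k\le-cN_k^{\theta+1}+CN_k^\theta.\tag{14}$$
For $k=1$, direct calculation gives $\Delta_1=-(4/\bar b)(N_1^{\theta+1}-N_1^\theta)$. For $k>1$, (12) gives
$$\omega_kN_k^{2\omega_k-1}\Delta_k=\omega_kN_{k-1}^{2\omega_k-1}\big(\Delta_{k-1}+e_k\partial_{k-1}N_{k-1}\big)+e_k\Big(\kappa_k-\sum_{i<k}\partial_i\kappa_{k-1}\,z_{i+1}\Big).$$
Put $\tau=|e_k|/N_k^{\omega_k}\in[0,1]$. By (13) and the induction hypothesis,
$$\omega_k\Delta_k\le N_k^{\theta+1}\Big[-c(1-\tau^2)^{1+\theta/(2\omega_k)}+C\tau-Q_k\tau^2\Big]+CN_k^\theta,$$
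with constants independent of $Q_k$. For large $Q_k$, the bracket is negative on all of $[0,1]$. This proves (14).

The function $V=\Gamma=N_m$ is smooth, semialgebraic and proper. Since $z_1$ is bounded, $\gamma_i\le CV^{\theta\delta_i}$. Hence, for $i<m$,
$$\Gamma|\partial_iV|\gamma_i\le CV^{3+\theta-\theta(i-\delta_i)}\le CV^\theta.$$
Where $\partial_mV=0$, the expression in (4) is therefore at most $\Delta_m+CV^\theta$. By (14), this is negative for large $V$. ∎

## V. Examples

Both examples take $\bar b<\infty$. This is needed only for the closed-form statements.

**Example 1 (A common gain).** Let $\gamma_i=\prod_{j=2}^m\langle z_j\rangle^{a_j}$ for all $i$. The exponent matrix has identical rows, so its spectral radius is $\sum_ja_j$. All the $\delta_i$ equal $\sum_j(j-1)a_j$. Theorems 1–3 give three exact tests.

| Type of gDRCBF | Exists if and only if | When all $a_j=a$ |
|---|---|---|
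| Periodic | $\max_ja_j<1$ | $a<1$ |
| Time-invariant | $\sum_ja_j<1$ | $a<\frac1{m-1}$ |
| Time-invariant, closed form | $\sum_j(j-1)a_j<1$ | $a<\frac2{m(m-1)}$ |

The tests coincide for $m=2$ and are all different for every $m\ge3$.

**Example 2 (Vehicle following).** Let $z_1$ be the distance in excess of the minimum gap, $z_2$ the relative speed, and $z_3$ the relative acceleration produced by a lagging actuator. As an illustrative uncertainty model, take
$$\gamma_1=\langle z_3\rangle^{\alpha_1},\qquad\gamma_2=\langle z_2\rangle^{\alpha_2},\qquad\gamma_3=1,$$
representing force-dependent slip and uncertain drag. The exponent matrix is $\begin{pmatrix}0&\alpha_1\\\alpha_2&0\end{pmatrix}$.

A periodic gDRCBF exists exactly when $\alpha_1<1$, however large $\alpha_2$ is. A time-invariant one exists exactly when, in addition, $\alpha_1\alpha_2<1$. For $\alpha_2<2$, a closed-form one exists exactly when $\alpha_1<\frac12$. With quadratic drag ($\alpha_2=2$) and $\frac12\le\alpha_1<1$, every bounded disturbance can be rejected safely, but every gDRCBF depends on time.

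## VI. Conclusion

For integrator chains with power-law disturbance gains, finite tests on the exponents decide whether a periodic or a time-invariant gDRCBF exists. For a common gain and a bounded safe interval, a third test decides whether a time-invariant one has closed form. The closed-form question remains open for $\bar b=\infty$, and for systems satisfying (C1) and (C2) with $\delta_1<1$ and $\delta_i\ge i$ for some $1<i<m$. The constructions assume unconstrained inputs, and we have not estimated the control effort they require.
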